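# Worst-Case Rate of the Proximal Point Method for Quasiconvex Functions on Hyperbolic Spaces and Hadamard Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ steps of the proximal point method, with constant parameter $\lambda$, for a quasiconvex locally Lipschitz function on a Hadamard manifold $M$. If the solution set is at distance $R$ from the initial point, the best uniform bound for the smallest subgradient along the iterates has the form $\lambda R\,\rho_N(M)$. In $\mathbb R^n$ the order of $\rho_N$ is $1/N$. We prove that $\rho_N\sim 1/\sqrt{N\ln N}$ in hyperbolic space of any fixed dimension $n\ge2$. On Hadamard surfaces we find a gap: the order is $1/N$ if the total curvature is finite, and otherwise $\rho_N$ lies between $1/(240\sqrt{N\ln N})$ and $1/\sqrt N$ for all $N\geq 2$. On one explicit surface, $\rho_N=1/\sqrt N$ for every $N$.

**Keywords:** Proximal point method, quasiconvex functions, Hadamard manifolds, lower bounds, total curvature.

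## 1 Introduction

This paper concerns the speed of the proximal point method for the problem

$$\min_{x\in M}f(x), \tag{1.1}$$

where $M$ is a Hadamard manifold and $f:M\to\mathbb R$ is quasiconvex, locally Lipschitz and attains its minimum. Papa Quiroz and Oliveira [15] proposed the iteration

$$0\in\partial^\circ\big(f+(\lambda_k/2)\,d^2(\cdot,x^{k-1})\big)(x^k), \tag{1.2}$$

where $\partial^\circ$ is the Clarke subdifferential. They proved convergence to a critical point when $\{\lambda_k\}$ is bounded. They state no rate, but for $\lambda_k=\lambda$ their inequality (4.11) sums to

$$\min_{1\le k\le N}\operatorname{dist}(0,\partial^\circ f(x^k))\le \frac{\lambda R}{\sqrt N},\qquad R=d(x^0,\arg\min f). \tag{1.3}$$

We ask how far (1.3) can be improved on a given manifold. Let $\rho_N(M)$ be the least number that can replace $1/\sqrt N$ in it.

Two known cases suggest the answer $1/N$. For convex $f$, the setting of Ferreira and Oliveira [11], this order holds on every Hadamard manifold (Remark 3.1). For quasiconvex $f$ on $\mathbb R^n$ it holds with a constant depending on $n$, by the length bounds of Manselli and Pucci [13] and Daniilidis et al. [7]. Those bounds were extended to Riemannian manifolds in [8, 14], but with constants that depend on the region containing the curve. They therefore give no estimate of $\rho_N(M)$.

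Other rate results concern different problems. Baygorrea et al. [2] obtain linear and superlinear convergence for quasiconvex functions under additional assumptions. For monotone operators the order $1/\sqrt N$ is sharp already in the plane, see Gu and Yang [12], and see [10] for an upper bound on Hadamard manifolds. Richtárik and Li [16] show that the Euclidean ball-proximal method may need a number of steps quadratic in the ratio of $R$ to the step length, in a dimension that grows with that number. The lower bounds in hyperbolic space of [5, 6] are for convex functions and first-order oracles.

We show that curvature destroys the order $1/N$ already in dimension two.

i) In hyperbolic space of fixed dimension $n\ge2$,
$$\lim_{N\to\infty}\sqrt{N\ln N}\,\rho_N(\mathbb H^n)=1.$$
The lower bound comes from a $C^\infty$ function whose critical points are all minimizers and for which (1.2) has exactly one solution at each of the $N$ steps (Theorems 4.1 and 4.2).

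ii) On a Hadamard surface of finite total absolute curvature $\omega$, we have $1/N\le\rho_N\le(2\pi+\omega)/N$. If $\omega=\infty$, then $\rho_N\ge1/(240\sqrt{N\ln N})$ for all $N\ge2$, with no further assumption on the curvature (Theorems 5.1 and 5.2). Thus no surface has an intermediate rate such as $N^{-3/4}$.

iii) On an explicit Hadamard surface of bounded curvature, (1.3) cannot be improved for any $N$ (Theorem 5.3).

These are worst-case statements, and the examples depend on $N$. In (i) the distance $R$ only needs to be of order $\ln N$.

The results separate the four constraint sets that motivate [15]. The hypercube and the orthant are flat and have rate $1/N$. On the cone of positive definite matrices and on the second-order cone, outside their flat low-dimensional cases, the exponent $1/2$ in (1.3) is optimal (Corollary 4.1).

Section 2 collects the geometric tools. Section 3 reduces the problem to projections onto nested convex sets. Sections 4 and 5 treat hyperbolic spaces and surfaces, and Section 6 concludes.

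## 2 Some Basic Facts on Hadamard Manifolds and Self-Contracted Curves

The facts given here without a reference can be found in [3, 17]. On a Hadamard manifold,

$$d^2(y,w)\ge d^2(x,y)+d^2(x,w)-2\langle\exp_x^{-1}y,\exp_x^{-1}w\rangle. \tag{2.1}$$

Let $C$ be nonempty, closed and convex. The function $d(\cdot,C)$ is convex, and outside $C$ it is $C^1$ with unit gradient. The nearest point projection $P_C$ is 1-Lipschitz. For $x\in C$,

$$x=P_Cy\iff\langle\exp_x^{-1}y,\exp_x^{-1}w\rangle\le0\ \text{ for all }w\in C. \tag{2.2}$$

A *Hadamard surface* is a Hadamard manifold of dimension two. Each complete geodesic divides it into two convex half-planes. In polar coordinates around a point $u$, the metric is $dr^2+\varphi(r,\theta)^2d\theta^2$, where

$$\varphi_{rr}=|K|\varphi,\qquad\varphi(0,\theta)=0,\qquad\varphi_r(0,\theta)=1,$$

and $K\le0$ is the curvature. In particular $\varphi$ and $\varphi/r$ are nondecreasing in $r$. The length $L(r)$ of the circle of radius $r$ satisfies

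$$L'(r)=2\pi+\int_{B(u,r)}|K|\,dA. \tag{2.3}$$

We put $\omega=\int_M|K|\,dA$ and $\kappa=\varphi_r/\varphi$. Along a unit speed geodesic that misses $u$,

$$r''=\kappa\,(1-r'^2). \tag{2.4}$$

**Theorem 2.1** (Crofton formula). *The set of complete unoriented geodesics of a Hadamard surface carries a measure $\mu$ with the following property. Let $\gamma:I\to M$ be piecewise smooth with unit speed, and let $G(t,\psi)$ be the geodesic through $\gamma(t)$ at angle $\psi\in(0,\pi)$ from $\gamma'(t)$. For every Borel set $E\subset I\times(0,\pi)$,*

$$\int\#\{(t,\psi)\in E:G(t,\psi)=G\}\,d\mu(G)=\int_E\sin\psi\,d\psi\,dt.$$

**Proof.** See Santaló [18], Chapter 19. ∎

**Definition 2.1** ([9]). A curve $\gamma$ in a metric space is *self-contracted* if, for every $\bar t$, the function $t\mapsto d(\gamma(t),\gamma(\bar t))$ is nonincreasing for $t\le\bar t$.

**Theorem 2.2.** *In a finite dimensional normed space, the length of a self-contracted curve is at most a constant times its diameter. The constant depends only on the space.*

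**Proof.** See Stepanov and Teplitskaya [19]. ∎

## 3 Proximal Sequences and Chains of Projections

We use the definitions of [15]. Thus $g\in\partial^\circ f(x)$ means that $\langle g,v\rangle\le f^\circ(x,v)$ for all $v\in T_xM$, where

$$f^\circ(x,v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(\exp_y tv_y)-f(y)}t,\qquad v_y=(D\exp_x)_{\exp_x^{-1}y}v.$$

A point $x$ is *critical* if $0\in\partial^\circ f(x)$. Local minimizers are critical, and the critical set is closed [15, Theorem 3.1 and Proposition 3.1].

**Assumption A.** The function $f:M\to\mathbb R$ is locally Lipschitz, has convex sublevel sets and attains its minimum.

**PPM Algorithm.** Fix $\lambda>0$ and $x^0\in M$. For $k=1,2,\dots$, stop if $x^{k-1}$ is critical. Otherwise take any solution $x^k$ of (1.2) with $\lambda_k=\lambda$.

By [15, Proposition 3.2],

$$\lambda\exp_{x^k}^{-1}x^{k-1}\in\partial^\circ f(x^k). \tag{3.1}$$

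**Definition 3.1.** The number $\rho_N(M)$ is the supremum of

$$\frac{\min_{1\le k\le N}\operatorname{dist}(0,\partial^\circ f(x^k))}{\lambda\,d(x^0,\arg\min f)}$$

over all $f$ satisfying Assumption A, all $\lambda>0$ and all runs $x^0,\dots,x^N$ of the algorithm.

The next lemma is [15, Lemma 4.1] with the added hypothesis that $x$ is not critical. The function $\min\{x,0\}$ at $x=0$ shows that this hypothesis is needed.

**Lemma 3.1.** *Under Assumption A, let $x$ be noncritical, $g\in\partial^\circ f(x)$ and $f(w)\le f(x)$. Then $\langle g,\exp_x^{-1}w\rangle\le0$.*

**Proof.** Put $v=\exp_x^{-1}w$ and suppose first that $f(w)<f(x)$. For $y$ near $x$ we have $f(\exp_yv_y)<f(y)$. Quasiconvexity gives $f(\exp_ytv_y)\le f(y)$ for $t\in[0,1]$, so $\langle g,v\rangle\le f^\circ(x,v)\le0$.

In general, for small $t>0$ the point $\exp_xtv$ has value at most $f(x)$ and is not critical. It is therefore not a local minimizer, so it is a limit of points with value less than $f(x)$. The first case gives $\langle g,tv\rangle\le0$. ∎

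**Definition 3.2.** An *$N$-chain* consists of nonempty closed convex sets $C_1\supset\dots\supset C_N$ and points $x^0,\dots,x^N$ such that

$$x^k=P_{C_k}x^{k-1},\qquad s_k:=d(x^{k-1},x^k)>0.$$

Its *ratio* is $\min_ks_k/d(x^0,C_N)$. Its *polygon* is the unit speed broken geodesic through $x^0,\dots,x^N$.

**Lemma 3.2.** *For $w\in C_k$,*

$$d^2(x^{k-1},w)\ge s_k^2+d^2(x^k,w), \tag{3.2}$$

*with strict inequality if $w$ is interior to $C_k$. The polygon is self-contracted, and its distance to any point of $C_N$ is nonincreasing.*

**Proof.** Inequality (3.2) follows from (2.1) and (2.2), and the inner product in (2.2) is negative for interior $w$. Along the segment $[x^{k-1},x^k]$ the function $d^2(\cdot,w)$ is convex. Its derivative at the endpoint $x^k$ is nonpositive by (2.2), so it is nonincreasing. Since $C_k$ contains $C_N$ and all later segments, the remaining assertions follow. ∎

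**Theorem 3.1.** *The number $\rho_N(M)$ is the supremum of the ratios of all $N$-chains in $M$. It does not change if we require that $f$ be $C^1$ and that each $x^k$ be the unique global minimizer of $f+(\lambda/2)d^2(\cdot,x^{k-1})$.*

**Proof.** Consider a run in which no iterate is critical, since the other runs contribute zero. Put $C_k=\{f\le f(x^k)\}$. By (3.1), Lemma 3.1 and (2.2), we have $x^k\ne x^{k-1}$ and $x^k=P_{C_k}x^{k-1}$. Hence $f(x^k)<f(x^{k-1})$, and we obtain a chain. As $\arg\min f\subset C_N$, the quotient in Definition 3.1 is at most the ratio of this chain.

Conversely, take a chain. Multiplying $f$ by a constant, we may work with $\lambda=1$. For small $\varepsilon>0$ set

$$t_k=d(\cdot,C_k)-\varepsilon/k,\qquad D_k=\{t_k\le0\}\qquad(1\le k\le N).$$

Projecting $x^0$ successively onto the sets $D_k$ gives a chain whose steps tend to the original ones as $\varepsilon\to0$. We fix $\varepsilon$ and write $x^k,s_k$ for this new chain. Since $D_j$ lies in the interior of $D_k$ for $j>k$, Lemma 3.2 gives

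$$d^2(x^{k-1},D_j)>s_k^2+\dots+s_j^2\qquad(j>k\geq 1). \tag{3.3}$$

Put also $t_0=t_1-s_1$ and $s_0=1$. Then $t_k(x^k)=0$ for $0\le k\le N$, and the differences $t_{k+1}-t_k$ have a positive lower bound.

Choose $\eta>0$ small, and then $\delta>0$ much smaller. Let $J_k=s_k^2/2+\eta$. Take smooth nondecreasing functions $h_k$, equal to $0$ on $(-\infty,-\delta]$ and to $J_k$ on $[\delta,\infty)$, with

$$h_k(t)\ge h_k(0)+s_kt\qquad(t\le\delta).$$

Then $h_k'(0)=s_k$ and $h_k(0)\le s_k\delta$. Define the $C^1$ function

$$f=\sum_{k=0}^Nh_k\circ t_k.$$

Where $t_k\le\delta$, the terms of smaller index vanish. Where $t_k\ge-\delta$, the terms of larger index equal $J_i$. Thus every nonempty proper sublevel set of $f$ is a sublevel set of one of the convex functions $t_k$, and $f$ is quasiconvex. Moreover $C_N\subset\arg\min f$ and $\|\operatorname{grad}f(x^k)\|=s_k$ for $0\le k\le N$.

It remains to show that, for $k\ge1$, the point $x^k$ is the unique minimizer of

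$$F=f+\tfrac12d^2(\cdot,x^{k-1})-\sum_{i>k}J_i.$$

We have $F(x^k)=h_k(0)+s_k^2/2\le s_k^2/2+s_k\delta$. Let $y\in M$ and $t=t_k(y)$, so that $d(y,x^{k-1})\ge s_k-t$. There are three cases.

**a.** If $t>\delta$, then $F(y)\ge J_k>F(x^k)$.

**b.** If $t\le\delta$ and $t_j(y)\ge\delta$ for all $j>k$, then
$$F(y)\ge h_k(0)+s_kt+\tfrac12(s_k-t)^2=F(x^k)+\tfrac12t^2.$$
The equality $F(y)=F(x^k)$ forces $t=0$ and $d(y,x^{k-1})=s_k$, that is, $y=x^k$.

**c.** Otherwise let $j>k$ be the largest index with $t_j(y)<\delta$. Then
$$F(y)\ge\tfrac12\big(d(x^{k-1},D_j)-\delta\big)^2-\sum_{k<i\le j}J_i.$$
By (3.3), this exceeds $F(x^k)$ when $\eta$ and $\delta$ are small.

Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 3.1.**

a. *$1/N\le\rho_N(M)\le1/\sqrt N$.*

b. *$\rho_N(M)$ is unchanged when the metric is multiplied by a constant.*

c. *$\rho_N(M)\ge\rho_N(M')$ for every complete connected totally geodesic submanifold $M'$ of positive dimension.*

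d. *$\rho_N(\mathbb R^n)=O(1/N)$ for fixed $n$.*

**Proof.** For the lower bound in a, project onto concentric balls. For the upper bound, sum (3.2). Items b and c are clear for chains. Item d follows from Lemma 3.2 and Theorem 2.2. ∎

**Remark 3.1.** For convex $f$ one has $f(x^k)-\min f\le\lambda R^2/(2k)$, see [1], and $f(x^{k-1})-f(x^k)\ge\lambda s_k^2$. Summing over $N/2<k\leq N$ gives $\min_ks_k\le2R/N$ on every $M$. The slower rates below therefore need both curvature and nonconvexity.

## 4 Rate of the Method on Hyperbolic Spaces

In this section $n\ge2$ is fixed and $\mathbb H^n$ has curvature $-1$.

**Theorem 4.1.** *Let $\lambda>0$ and let $N$ be sufficiently large. There exist a $C^\infty$ function $f$ on $\mathbb H^n$ satisfying Assumption A, whose critical points are all minimizers, and a point $x^0$ with the following properties. The inclusion (1.2) with $\lambda_k=\lambda$ has exactly one solution for $k=1,\dots,N$, and*

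$$d(x^0,\arg\min f)\le\ln N+3,\qquad\|\operatorname{grad}f(x^k)\|=\lambda\sqrt{\frac{\ln N}N}\quad(0\le k\le N).$$

**Proof.** Use the half-space model, with coordinates $(\xi,\zeta,y)\in\mathbb R\times\mathbb R^{n-2}\times(0,\infty)$ and metric $y^{-2}(d\xi^2+|d\zeta|^2+dy^2)$. Put

$$s=\sqrt{\ln N/N},\qquad q=\coth(s/2),\qquad\xi_k=\cosh^ks,\qquad x^k=(\xi_k,0,\xi_k/q).$$

We assume $s\le1/20$, so that $q>40$ and $sq<3$.

Let $f=h(\xi)$, where $h$ is smooth, $h'<0$ on $(-\infty,2\xi_N)$, $h'=0$ on $[2\xi_N,\infty)$, and

$$|h'(\xi)|\le\lambda sq/\xi\quad\text{for }\xi\ge1,\qquad\text{with equality on }[1,\xi_N].$$

The nonempty proper sublevel sets are half-spaces $\{\xi\ge\text{const}\}$, which are convex. The critical points are minimizers. Also $\|\operatorname{grad}f\|=y|h'(\xi)|$, which equals $\lambda s$ at each $x^k$.

Write $x^{k-1}=(\xi,0,y)$, so that $\xi=qy$. The inclusion (1.2) reads $\operatorname{grad}f(x)=\lambda\exp_x^{-1}x^{k-1}$. Since $x^{k-1}$ is not critical, a solution $x$ lies at some distance $\tau>0$ from it. The geodesic from $x^{k-1}$ must arrive at $x$ in the direction $\partial_\xi$, so

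$$x=(\xi+y\sinh\tau,\ 0,\ y\cosh\tau).$$

Writing $\xi'=\xi+y\sinh\tau$, the remaining condition on the norms is

$$G(\tau):=\frac{\tau(q+\sinh\tau)}{\cosh\tau}=\frac{\xi'|h'(\xi')|}{\lambda}. \tag{4.1}$$

The identity $q+\sinh s=q\cosh s$ shows that $\tau=s$ gives $x=x^k$ and $G(s)=sq$. The right side of (4.1) equals $sq$ for $\tau\le s$, and is at most $sq$ for $\tau>s$. The function $G$ is strictly increasing on $(0,1]$. On $[1,3]$ it is at least $q/\cosh3>3$, and on $[3,\infty)$ it is at least $\tau\ge3$. Hence $\tau=s$ is the only solution.

Finally,

$$d(x^0,\arg\min f)=\operatorname{arsinh}\big(q(2\xi_N-1)\big)\le\ln(4q\xi_N)\le\ln\frac{12}s+\frac{Ns^2}2\le\ln N+3.\qquad∎$$

For the matching upper bound we first control the part of a chain that is close to the solution.

**Lemma 4.1.** *There is a constant $c_n$ such that every chain in $\mathbb H^n$ satisfies $\sum_ks_k\le c_nr_0e^{r_0}$, where $r_0=d(x^0,u)$ and $u$ is any point of $C_N$.*

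**Proof.** Write the polygon $\gamma$ in polar coordinates $(r,\theta)$ around $u$, with $\theta\in\mathbb S^{n-1}$. Put

$$p=\theta\tanh r\in\mathbb R^n,\qquad z=\ln\cosh r.$$

By Lemma 3.2, $r$ and $z$ are nonincreasing. Fix $\bar t$, and denote the values at $\bar t$ by $\bar p,\bar z$. The hyperbolic law of cosines gives

$$\cosh d(\gamma(t),\gamma(\bar t))=e^{z+\bar z}\big(1-\langle p,\bar p\rangle\big).$$

This is nonincreasing for $t<\bar t$. So, away from the vertices,

$$z'(1-\langle p,\bar p\rangle)-\langle p',\bar p\rangle\le0.$$

Differentiating $1-|p|^2=e^{-2z}$ gives $z'(1-|p|^2)-\langle p',p\rangle=0$. Subtracting, we get

$$\langle p',p-\bar p\rangle\le-z'\langle p,p-\bar p\rangle\le|z'|\,|p-\bar p|.$$

Therefore $|p-\bar p|+|z-\bar z|$ is nonincreasing for $t\le\bar t$. In other words, $(p,z)$ is self-contracted in $\mathbb R^{n+1}$ for the norm $|p|+|z|$. Its diameter is at most $3r_0$, so Theorem 2.2 bounds $\int|p'|\,dt$ by a constant times $r_0$. The lemma follows from

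$$\|\gamma'\|\le|r'|+\sinh r\,|\theta'|\le|r'|+\cosh r_0\,|p'|.\qquad∎$$

**Theorem 4.2.** *For each $n\ge2$, $\ \lim_{N\to\infty}\sqrt{N\ln N}\,\rho_N(\mathbb H^n)=1$.*

**Proof.** Theorem 4.1 gives the lower bound. For the upper bound, take a chain and put

$$u=P_{C_N}x^0,\qquad r_k=d(x^k,u),\qquad R=r_0,\qquad s=\min_ks_k.$$

We may assume $R/s\le\sqrt{N\ln N}$. All $o(1)$ terms below are uniform over such chains. Set $b=\frac12\ln N-\ln\ln N$.

By (2.2) and the law of cosines, $\cosh r_{k-1}\ge\cosh r_k\cosh s$. Since $\ln\cosh$ is 1-Lipschitz, at most $(R-b)_+/\ln\cosh s$ indices $k\ge1$ satisfy $r_k\ge b$.

The indices with $r_{k-1}<b$ form a final part of the chain. By Lemma 4.1, their number is at most

$$c_nRe^b/s\le c_nN/\sqrt{\ln N}.$$

At most one index is of neither kind. Hence

$$(1-o(1))\,N\ln\cosh s\le R-b. \tag{4.2}$$

Dividing by $s$ shows that $(\ln\cosh s)/s\to0$. This function is increasing, so $s\to0$ and $\ln\cosh s=(1-o(1))s^2/2$. Now (4.2) yields

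$$\frac{s^2}{R^2}\le\frac{2+o(1)}N\cdot\frac{R-b}{R^2}\le\frac{2+o(1)}{4bN}=\frac{1+o(1)}{N\ln N}.\qquad∎$$

**Corollary 4.1.** *Let $n\ge2$. Let $M$ be the cone $\mathcal S^n_{++}$ with the Hessian metric of $-\ln\det X$, or the cone $\{(\tau,x)\in\mathbb R^{1+n}:\tau>\|x\|\}$ with the Hessian metric of $-\ln(\tau^2-\|x\|^2)$. Then*

$$\frac{1-o(1)}{\sqrt{N\ln N}}\le\rho_N(M)\le\frac1{\sqrt N}.$$

**Proof.** Both cones contain a complete totally geodesic surface of constant negative curvature. In the first, take the matrices $\operatorname{diag}(Y,I)$ with $Y\in\mathcal S^2_{++}$ and $\det Y=1$. In the second, take $\tau^2-x_1^2-x_2^2=1$ with the other coordinates zero. Apply Corollary 3.1 and Theorem 4.2. ∎

## 5 Rate of the Method on Hadamard Surfaces

In this section $M$ is a Hadamard surface. The first proof adapts the planar perimeter argument of [13].

**Theorem 5.1.** *If $\omega<\infty$, then $\rho_N(M)\le(2\pi+\omega)/N$.*

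**Proof.** Let $\gamma:[0,\Lambda]\to M$ be the polygon of a chain, $u=P_{C_N}x^0$ and $R=d(x^0,u)$. For $t<t_1<t_2$ we have $d(\gamma(t_1),\gamma(t_2))\le d(\gamma(t),\gamma(t_2))$. By (2.1), the angle at $\gamma(t)$ between $\gamma(t_1)$ and $\gamma(t_2)$ is then at most $\pi/2$.

Suppose that $\gamma(t)$ is not a vertex, and measure angles from $\gamma'(t)$. The directions to all later points lie in an interval $[-\beta,\alpha]$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le\pi/2$. For $\alpha<\psi<\pi-\beta$, the geodesic $G(t,\psi)$ misses $\gamma((t,\Lambda])$, and

$$\int_\alpha^{\pi-\beta}\sin\psi\,d\psi=\cos\alpha+\cos\beta\ge1.$$

Apply Theorem 2.1 to the set of pairs $(t,\psi)$ for which $G(t,\psi)$ misses $\gamma((t,\Lambda])$. Each geodesic is counted at most once, so the geodesics that meet $\gamma$ have measure at least $\Lambda$.

These geodesics cross every circle of radius $R'>R$ around $u$ twice. Theorem 2.1, applied to that circle, shows that their measure is at most $L(R')$. With (2.3) we obtain $N\min_ks_k\le\Lambda\le L(R)\le(2\pi+\omega)R$. ∎

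For the lower bounds we construct chains backwards, moving away from the solution. Fix polar coordinates around a point $u$, and let $e_\theta=\partial_\theta/\varphi$. Define a tangential and a radial move by

$$T_\tau x=\exp_x(\tau e_\theta(x)),\qquad S_t(r,\theta)=(r+t,\theta)\qquad(\tau,t\ge0).$$

Along $\tau\mapsto T_\tau x$ the radius is nondecreasing, by (2.4). The angle is strictly increasing, because a geodesic that misses $u$ is never radial.

Let $\Pi=\{0<\theta<\pi\}$, and let $\Pi_\tau$ be the open set of points $x$ such that $T_\sigma x\in\Pi$ for $0\le\sigma\le\tau$. For $x\in\Pi$, the sector

$$C(x)=\{r\le r(x),\ 0\le\theta\le\theta(x)\}$$

contains $u$. It is convex, being the intersection of a ball and two half-planes.

**Lemma 5.1.**

a. *If $x\in\Pi_\tau$ and $y=S_tT_\tau x$, then $C(x)\subset C(y)$, $P_{C(x)}y=x$ and $d(x,y)\ge\max\{\tau,t\}$.*

b. *On $\Pi_\tau$ the map $T_\tau$ is injective and its Jacobian is at least one.*

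**Proof.** **a.** The inclusion follows from the monotonicity of $r$ and $\theta$. Let $\ell_1$ be the complete geodesic through $u$ and $x$, and let $\ell_2$ be its perpendicular at $x$. They divide $M$ into four closed quadrants. The set $C(x)$ lies in the one spanned by $-\partial_r$ and $-e_\theta$.

The ray from $u$ through $T_\tau x$ stays on the $e_\theta$ side of $\ell_1$ and crosses $\ell_2$ at $T_\tau x$. So $y$ lies in the quadrant spanned by $\partial_r$ and $e_\theta$, and (2.2) gives $P_{C(x)}y=x$.

Next, $d(x,y)\ge r(y)-r(x)\ge t$. The convex function $d(\cdot,\ell_1)$ vanishes at $u$, so it is nondecreasing along rays from $u$. Hence $d(x,y)\ge d(y,\ell_1)\ge d(T_\tau x,\ell_1)=\tau$.

**b.** Let $\tau>0$ and $T_\tau x=T_\tau x'=p$. If $x$ and $x'$ lie on one ray, both are the foot of the perpendicular from $p$, so they coincide. Otherwise we may assume $\theta(x)<\theta(x')<\theta(p)$. Then $[x,p]$ meets the ray of $x'$ at distance less than $\tau$ from $p$. This is impossible, since that ray is at distance $\tau$ from $p$.

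The image of $\partial_r$ under $DT_\tau$ is given by a normal Jacobi field with initial norm one and initial derivative $\nabla_{\partial_r}e_\theta=0$. Its norm is at least one, as $K\le0$. The image of $e_\theta$ has tangential component one, as the variation is through unit speed geodesics. This gives the bound on the Jacobian. ∎

We next choose a centre and a scale at which the area is large but grows in a controlled way. Write $V(t)$ for the area of $B(u,t)$.

**Lemma 5.2.** *Let $\omega=\infty$ and $Q>1$. There is a point $u$ such that, after multiplying the metric by a constant,*

$$V(1)=\pi Q,\qquad V(4)\le\pi Q\,(9Q)^{18}.$$

**Proof.** The quotient $\operatorname{Area}B(x,t)/(\pi t^2)$ is continuous and nondecreasing in $t$. It tends to $1$ as $t\to0$, locally uniformly in $x$, and to $\infty$ as $t\to\infty$, by (2.3). Let $\sigma(x)$ be the largest $t$ at which it equals $Q$. Then $\sigma$ has a positive lower bound on each compact set.

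By the usual point selection argument, some $u$ satisfies $\sigma\ge\sigma(u)/2$ on $B(u,4\sigma(u))$. Indeed, otherwise there are points $u_i$ with $\sigma(u_{i+1})<\sigma(u_i)/2$ and $d(u_i,u_{i+1})\le4\sigma(u_i)$. They converge while $\sigma(u_i)\to0$, a contradiction.

Rescale so that $\sigma(u)=1$. Then $V(1)=\pi Q$, and $\operatorname{Area}B(y,1/2)\le\pi Q/4$ for $y\in B(u,4)$.

Let $1\le t\le4$ and $x\in B(u,t+1/6)$. Moving $x$ towards $u$ by at most $1/3$, we find a ball of radius $1/6$ inside $B(x,1/2)\cap B(u,t)$. Its area is at least $\pi/36$. By Fubini's theorem,

$$\frac\pi{36}V(t+1/6)\le\int_{B(u,t)}\operatorname{Area}B(y,1/2)\,dA(y)\le\frac{\pi Q}4V(t).$$

Apply this eighteen times. ∎

The curvature may be distributed very irregularly, so we cannot follow a single orbit of $T_s$. We follow a whole set of points and estimate its area with an exponential weight. A similar weight relates volume growth to the spectrum of the Laplacian in Brooks [4].

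**Theorem 5.2.** *If $\omega=\infty$, then for every $N\ge2$,*

$$\rho_N(M)\ge\frac1{240\sqrt{N\ln N}}.$$

**Proof.** Apply Lemma 5.2 with $Q=N^3$, and put

$$c=120\ln N,\qquad s=\frac1{120\sqrt{N\ln N}}.$$

Then

$$6V(4)\le2^{63}N^{57}\le e^c,\qquad c^2s^2=\frac{\ln N}N,\qquad e^{2cs}<4. \tag{5.1}$$

It suffices to find an $N$-chain inside $B(u,2)$ with $u\in C_N$ and all steps at least $s$.

*Step 1: the weighted measure.* Since $L$ is convex and $L(0)=0$, we have $L(1)\ge2V(1)$ and $L'(3)\le2V(4)$. By the first inequality, we can choose the origin of the angles so that $\int_0^\pi\varphi(1,\theta)\,d\theta\ge\pi Q$.

Take a smooth function $\chi(r)$ with values in $[0,1]$, equal to $1$ for $r\le2$ and to $0$ for $r\ge3$. Replace $\varphi$ by the solution of $\varphi_{rr}=\chi|K|\varphi$ with the same initial data. This gives a Hadamard surface with the same convex ball $B(u,2)$, so we may work on it. By Sturm comparison, its circle of radius $r$ has length at most $2V(4)r$, where $V(4)$ keeps its original value.

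Let $w=e^{-c(r-1)}$ and $m(A)=\int_Aw\,dA$. This is a finite measure. For $A_0=\Pi\cap\{r>1\}$ we have

$$m(A_0)\ge\frac{\pi N^3}c,\qquad m(\{r\ge2\})\le\frac{6V(4)e^{-c}}c\le\frac1c. \tag{5.2}$$

*Step 2: the sets.* Write $A^\uparrow=\bigcup_{t\ge0}S_tA$. Define open subsets of $A_0$ by

$$A_j'=A_j\cap\Pi_s,\qquad A_{j+1}=(T_sA_j')^\uparrow\ \cup\bigcup_{0\le\tau\le s}S_s\big((T_\tau A_j')^\uparrow\big).$$

Each $y\in A_{j+1}$ has the form $S_tT_\tau x$ with $x\in A_j'$, $\tau\le s$ and $\max\{\tau,t\}\ge s$.

Suppose that $A_N$ contains a point $x^0$ with $r(x^0)<2$. Choose successive predecessors $x^k\in A_{N-k}$ and put $C_k=C(x^k)$. By Lemma 5.1a, this is the required chain. In view of (5.2), it remains to prove that $m(A_N)>1/c$.

*Step 3: three estimates.* Let $x\in A_0\setminus\Pi_s$. A curve of length at most $s$, along which the radius is at least $r(x)$, leads from $x$ through $\Pi$ to the ray $\theta=\pi$. As $\varphi$ increases with $r$, the circular arc in $\Pi$ from $x$ to that ray also has length at most $s$. Integrating over circles gives

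$$m(A_j')\ge m(A_j)-s/c. \tag{5.3}$$

For open $A\subset A_0$, the monotonicity of $\varphi$ also gives

$$m(S_sA)\ge e^{-cs}m(A). \tag{5.4}$$

The set $A^\uparrow$ meets each ray in a half-line $(a,\infty)$ or not at all. Integration by parts gives $\int_a^\infty\varphi_rw\,dr\le c\int_a^\infty\varphi w\,dr$. Therefore

$$\int_{A^\uparrow}\kappa w\,dA\le c\,m(A^\uparrow). \tag{5.5}$$

*Step 4: the recurrence.* By (2.4),

$$r(T_sx)-r(x)\le\int_0^s(s-\tau)\,\kappa(T_\tau x)\,d\tau.$$

Using Lemma 5.1b and $e^{-t}\ge1-t$, we obtain

$$m(A_{j+1})\ge\int_{A_j'}w\circ T_s\,dA\ge m(A_j')-c\int_0^s(s-\tau)\int_{A_j'}w\cdot(\kappa\circ T_\tau)\,dA\,d\tau.$$

We have $w\le e^{cs}\,w\circ T_\tau$. By Lemma 5.1b, (5.5) and (5.4), the inner integral is at most

$$e^{cs}\int_{(T_\tau A_j')^\uparrow}\kappa w\,dA\le ce^{cs}\,m\big((T_\tau A_j')^\uparrow\big)\le ce^{2cs}\,m(A_{j+1}).$$

Together with (5.1) and (5.3), this gives

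$$\Big(1+\frac{2\ln N}N\Big)m(A_{j+1})\ge m(A_j)-\frac sc.$$

Since $(1+2\ln N/N)^N\le N^2$ and $s\le1$, we conclude that

$$m(A_N)\ge\frac{m(A_0)}{N^2}-\frac{Ns}c\ge\frac{(\pi-1)N}c>\frac1c.\qquad∎$$

Theorem 4.2 shows that the order in Theorem 5.2 is optimal. The other end of the range is also attained.

**Theorem 5.3.** *Let $M$ be the plane with the metric $dr^2+\varphi(r)^2d\theta^2$, where $\varphi(r)=r\,(1+\ln(1+r^2))$. Then $M$ is a Hadamard surface with curvature in $[-6,0)$, and $\rho_N(M)=1/\sqrt N$ for every $N\ge1$.*

**Proof.** The metric is smooth and complete, because $\varphi$ is smooth, odd and positive for $r>0$, with $\varphi'(0)=1$. The curvature bounds follow from $K=-\varphi''/\varphi$ and

$$\varphi''=\frac{2r}{1+r^2}+\frac{4r}{(1+r^2)^2}.$$

Fix $N$ and $\varepsilon>0$. Choose $s$ so large that $Ns/\varphi(s)<\pi/2$ and $r\kappa\le1+\varepsilon$ for $r\ge s$. Let $y_1$ have polar coordinates $(s,\pi/2)$, and put $y_{j+1}=T_sy_j$ for $1\le j<N$.

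Each move increases $\theta$ by at most $s/\varphi(s)$, so all the moves stay in $\Pi$. Along each of them, $r'=0$ initially and $(r^2/2)''\le1+\varepsilon$ by (2.4). Hence $r(y_N)^2\le(1+\varepsilon)Ns^2$.

By Lemma 5.1a, the points $y_N,\dots,y_1,u$ and the sets $C(y_{N-1}),\dots,C(y_1),\{u\}$ form an $N$-chain with all steps equal to $s$. Its ratio is at least $1/\sqrt{(1+\varepsilon)N}$. Let $\varepsilon\to0$ and use Corollary 3.1a. ∎

**Remark 5.1.** The passage from a run to a chain does not use the values of the parameters. All our upper bounds therefore hold for variable parameters $0<\lambda_k\le\lambda$, which is the hypothesis of [15, Theorem 4.4].

## 6 Conclusion

The rate implicit in the convergence proof of [15] is exact on the class of Hadamard manifolds, already in dimension two. In hyperbolic space of fixed dimension it improves asymptotically by precisely the factor $\sqrt{\ln N}$. On a surface, the Euclidean order $1/N$ holds if and only if the total curvature is finite. For the two cones of Corollary 4.1, our bounds differ by the factor $\sqrt{\ln N}$, and we have not determined which order is correct. We also do not know whether the gap found for surfaces persists in higher dimensions.
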